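# Existence of Robust Divergences for Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference is commonly protected against outliers by fitting the data with a robust divergence. In this paper, we determine for which neural networks this can be done at all. We allow every divergence whose cross-entropy is an average over the data, and call it robust if a small fraction of outliers causes a small error regardless of the prior. We prove that the existence of a robust divergence depends only on the output layer, and we give a necessary and sufficient geometric condition. When the condition holds, one bounded loss serves all architectures, with a finite-sample guarantee against adversarial input and output outliers. The condition fails for networks that predict both a mean and a variance, so that every divergence breaks down at every positive contamination level. It holds for all one-parameter exponential families, and for Gaussian layers with constrained variance it is Carleson's packing condition. Finally, when the noise level is unknown but shared by all inputs, the $\beta$-divergence is robust, and every robust divergence must have a similar power-law dependence on the noise level.

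## 1 Introduction

Data used in machine learning often contain outliers, and a reliable method should change little when a small part of the data is corrupted (Huber and Ronchetti [2009]). Ordinary Bayesian inference does not have this property.

A popular remedy keeps the model and replaces the log-likelihood by another loss (Bissiri et al. [2016]). Ghosh and Basu [2016] used the $\beta$-divergence (Basu et al. [1998]). Futami et al. [2018] brought the $\beta$- and $\gamma$-divergences (Fujisawa and Eguchi [2008]) into variational inference (VI), aiming at a method that applies to complex models without modifying them. They analyzed influence functions for networks with logistic outputs or with Gaussian outputs of known variance. Later guarantees also concern particular losses (Matsubara et al. [2022], Fujisawa et al. [2026]). Ghosh and Jana [2026] studied the $\beta$-divergence for regression networks with one noise level, bounded away from zero.

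In this paper, we ask how far this approach can go when the divergence is chosen freely. We show that a network admits a robust divergence if and only if its output layer has *finite depth*, a property that limits how often an output distribution can be split into other output distributions (Theorem 1). The standard mean–variance network (Nix and Weigend [1994], Kendall and Gal [2017]) does not have finite depth. No divergence is robust for it, even one designed for the given architecture and input distribution (Theorem 2).

Classical negative results concern restricted classes of estimators, such as equivariant or locally linear ones in growing dimension (Maronna [1976], He and Simpson [1993]) or likelihood methods for mixtures (Hennig [2004]). Ours covers all additive losses in a fixed finite-dimensional model, without convexity, smoothness or invariance. Procedures built on pairwise tests are not additive and avoid the obstruction (Baraud and Birgé [2020], Khribch and Alquier [2026]). Our result shows that some such departure from additivity is necessary.

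Kanamori and Fujisawa [2014] derived density powers from an affine invariance requirement, and Bolin and Wallin [2023] asked how robustness and scale invariance could be combined in one scoring rule. For networks with a shared noise level, we show that robustness in our sense forces a power law and excludes scale invariance (Theorem 5).

## 2 Preliminaries

In this section, we define the models, the divergences and the notion of robustness.

### 2.1 Networks and Output Layers

An *output layer* is a family $\{P_a: a\in\mathbb R^m\}$ of distributions for a response $y$ in a standard Borel space. We assume jointly measurable densities $p(y|a)$ with respect to a $\sigma$-finite measure $\nu$. Any link function is included in the map $a\mapsto P_a$.

A *network* $f_\theta$ is a fully connected ReLU network with unrestricted weights $\theta$ and a linear last layer. It has at least one hidden layer, and each hidden layer has at least two units. The input distribution is fixed, and its first coordinate $x_1$ has no atoms. The input space may be bounded.

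Let $P_\theta$ be the law of $z=(x,y)$ when $y|x\sim P_{f_\theta(x)}$. We write $Ph=\int h\,dP$ and use $d$ for the total variation distance, so that $d(a,b)=d(P_a,P_b)$ and

$$d(\theta,\theta')=d(P_\theta,P_{\theta'})=\mathbb E_x\, d(f_\theta(x),f_{\theta'}(x)).$$

### 2.2 Divergences and Variational Methods

A *loss* is any family of real measurable functions $\ell_\theta(z)$ whose *divergence*

$$D(\theta\|\theta')=P_\theta(\ell_{\theta'}-\ell_\theta)$$

is finite and nonnegative. It may depend on all the weights and on the input distribution. Given a prior $p(\theta)$, a learning rate $\lambda>0$ and a variational family $\mathcal Q$, VI minimizes

$$L(q)=\lambda\sum_{i=1}^N\mathbb E_q[\ell_\theta(z_i)]+D_{\rm KL}(q\|p),\qquad q\in\mathcal Q. \tag{1}$$

With $p_a=p(\cdot|a)$ and $a=f_\theta(x)$, the losses of $\beta$-VI and $\gamma$-VI are

$$-\frac{1+\beta}{\beta}p_a(y)^\beta+\int p_a^{1+\beta}d\nu
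\qquad\text{and}\qquad
-\frac{1+\gamma}{\gamma}\frac{p_a(y)^\gamma}{(\int p_a^{1+\gamma}d\nu)^{\gamma/(1+\gamma)}}. \tag{2}$$

Every proper scoring rule with finite divergence (Gneiting and Raftery [2007]) is included, as is the maximum mean discrepancy with a fixed bounded kernel.

### 2.3 Robustness

**Definition 1** *Let $0<\varepsilon\le1/2$. A loss is $(\varepsilon,\delta)$-robust if, whenever $d(\theta,\theta')>\delta$,*

$$(1-\varepsilon)D(\theta\|\theta')+\varepsilon\{\ell_{\theta'}(z)-\ell_\theta(z)\}>0\quad\text{for all }z. \tag{3}$$

*The loss and its divergence are robust if for every $\delta>0$ this holds for some $\varepsilon>0$.*

The left side of Eq.(3) is the excess risk of $\theta'$ when a fraction $\varepsilon$ of the data from $P_\theta$ is moved to $z$. Thus any network that fits the contaminated data as well as the true network must be within $\delta$ of it.

The definition has an exact Bayesian meaning. Consider the unrestricted minimizer of Eq.(1), with a finitely supported prior that contains the truth. If Eq.(3) holds, the law of large numbers makes this posterior concentrate within $\delta$ of the truth. If it fails, take the uniform prior on $\{\theta,\theta'\}$. The log posterior odds of the true network then form a random walk with nonpositive drift, and the posterior does not concentrate on it.

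## 3 Existence of Robust Divergences

In this section, we characterize the output layers that admit a robust divergence.

**Definition 2** *For $\delta,\eta>0$, let $A_0=\mathbb R^m$. Let $A_{j+1}$ consist of those $a\in A_j$ for which $P_a$ is within distance $\eta$ of a finite mixture of distributions $P_b$ with $b\in A_j$ and $d(a,b)>\delta$. The output layer has finite depth if for every $\delta>0$ there are $\eta>0$ and $n$ such that $A_n=\emptyset$.*

For example, a Gaussian is a mixture of much narrower Gaussians, and each of those can be split again. Finite depth forbids such unlimited refinement. The definition adapts the dentability index from Banach space theory (Lancien [1995]).

Our main result is as follows (the proof is in Appendix B):

**Theorem 1** *For every output layer, the following are equivalent.*

*(i) For some architecture and some input distribution, there is a robust loss.*

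*(ii) The output layer has finite depth.*

*(iii) There are a measurable score $s_a(y)=s(a,y)\in[0,1]$ and a convex, strictly increasing function $\varphi$ with $\varphi(0)=0$ such that*

$$P_a(s_b-s_a)\ge\varphi(d(a,b))\quad\text{for all }a,b. \tag{4}$$

*In that case, $\ell_\theta(x,y)=s(f_\theta(x),y)$ is robust for every architecture and every input distribution.*

The main step is to show that a robust loss must be uniformly bounded on constant networks, up to a term independent of $\theta$. Robustness implies that $D(\theta\|\theta')$ changes by at most a constant factor when $\theta$ moves slightly while staying far from $\theta'$. A network can pass from any constant function to any other in a bounded number of slight moves, by sliding a step across the input space. Hence all well-separated pairs of outputs have comparable divergence. Each refinement then uses a fixed share of the range of the loss, so only finitely many are possible.

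The converse is in the spirit of the renorming theorems of Enflo [1972] and Pisier [1975], although our proof does not use them. For finitely many labels, inequalities like Eq.(4) were studied by Bao and Takatsu [2025].

A standard PAC-Bayes argument (Alquier et al. [2016]) turns (iii) into a finite-sample guarantee.

**Corollary 1** *Use the loss in (iii), with any prior and any variational family. Draw $N$ independent points from $P_{\theta^*}$, and let an adversary inspect them and replace at most $\varepsilon N$, changing both inputs and outputs. If $\hat q$ is a measurable minimizer of Eq.(1), then for every $q\in\mathcal Q$,*

$$\varphi\big(\mathbb E\,\mathbb E_{\hat q}\,d(\theta^*,\theta)\big)\le2\varepsilon+2\,\mathbb E_q\,d(\theta^*,\theta)+\frac{D_{\rm KL}(q\|p)}{\lambda N}+\frac\lambda2. \tag{5}$$

By convexity, the same bound applies to the expected error of the predictive distribution.

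## 4 Analysis for Specific Models

In this section, we apply the characterization to common likelihoods. Table 1 summarizes the results.

Table 1: Existence of robust divergences. "Predicted" parameters are outputs of the network.

| Distribution of $y$ given $x$ | Exists | Theorem |
|---|---|---|
| Predicted location and scale (Gaussian, Laplace, Student-t) | No | 2 |
| Gamma or beta, both parameters predicted | No | 2 |
| Gaussian, predicted $\sigma\ge\sigma_-$ | No | 3 |
| Gaussian, predicted $\sigma\in[\sigma_-,\sigma_+]$ or $\sigma\ge c\lvert\mu\rvert$ | Yes | 3 |
| One-parameter exponential family, or softmax | Yes | 4 |
| Gaussian, predicted $(\mu,\sigma)$, two responses per input | Yes | 4 |
| Gaussian, one unknown $\sigma$ for all inputs | Yes | 5 |

### 4.1 Networks That Predict Their Own Uncertainty

Suppose that every $P_a$ has a Lebesgue density on an open set $\mathcal Y\subseteq\mathbb R^k$. We call the layer *concentrating* if for every $y\in\mathcal Y$ there are outputs $b_n$ and scales $\sigma_n\to0$ such that the law of $(Y-y)/\sigma_n$ under $P_{b_n}$ converges in total variation. Every location–scale family is concentrating. So are the gamma and beta families, by their local normal limits.

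For these layers the failure is complete (the proof is in Appendix C):

**Theorem 2** *For a network with a concentrating output layer, no loss is $(\varepsilon,\delta)$-robust for any $\varepsilon>0$ and $\delta<1$. The same holds for the model without inputs that consists of the two-component mixtures $(1-t)P_a+tP_b$.*

Thus, for every divergence, arbitrarily little contamination prevents the posterior from choosing correctly between some two almost mutually singular networks. The data do contain the answer: counting the points in the set where one density exceeds the other tolerates any $\varepsilon<d(\theta,\theta')/2$. The second statement includes mixtures of two univariate Gaussians.

### 4.2 Constraints on the Variance

In practice, the predicted variance is often constrained. Consider a Gaussian layer $N(\mu,\sigma^2)$ whose attainable pairs $(\mu,\sigma)$ form a set $A$. Assign to each pair the dyadic interval $I\ni\mu$ with $\sigma/2<|I|\le\sigma$, and let $\mathcal D$ be the set of intervals obtained. We can decide exactly which constraints help (the proof is in Appendix D):

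**Theorem 3** *A Gaussian output layer admits a robust divergence if and only if*

$$\Lambda=\sup_{J\text{ dyadic}}\frac1{|J|}\sum_{I\in\mathcal D,\ I\subseteq J}|I|<\infty. \tag{6}$$

Eq.(6) is Carleson's packing condition, familiar from interpolation by bounded harmonic functions (Carleson and Garnett [1975]). A constant lower bound on $\sigma$ violates it, and so does an upper bound alone. The two bounds together satisfy it. So does $\sigma\ge c|\mu|$ with $c>0$, since only boundedly many intervals of each length then occur.

### 4.3 Choosing the Reference Measure

The $\beta$-divergence depends on the measure $\nu$, and the usual choice can fail. For Poisson outputs and counting measure, the divergence between the means $n$ and $2n$ tends to zero while their distance tends to one. Appendix B shows that this cannot happen for a robust divergence.

We therefore use an envelope $\bar p(y)\ge\sup_a p(y|a)$ that is positive and finite almost everywhere, as in universal coding (Shtarkov [1987]). The *normalized $\beta$-loss* is the first loss in Eq.(2), with $p_a$ replaced by $r_a=p_a/\bar p$ and $\nu$ by $\bar p\,\nu$. We set $r_a=0$ on the exceptional null set. Then we have the following (the proof is in Appendix E):

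**Theorem 4** *Let $0<\beta<1$ and $C_\beta=\sup_a\int p_a^{1-\beta}\bar p^{\,\beta}d\nu<\infty$. After an affine rescaling, the normalized $\beta$-loss satisfies (iii) with $\varphi(t)=\beta t^2/(6C_\beta)$. Every one-parameter exponential family has an envelope with $C_\beta\le2^\beta/(1-\beta)$.*

For logistic outputs and Gaussian outputs of known variance, the envelope is constant, and we recover the $\beta$-VI of Futami et al. [2018]. For a softmax with $M$ classes, $\bar p=1$ gives $C_\beta\le M^\beta$.

The theorem also shows that a second response removes the obstruction for mean–variance networks. For two conditionally independent Gaussian responses at each input, the maximized likelihood is $\bar p=2/\{\pi e(y_1-y_2)^2\}$. The integral defining $C_\beta$ is then independent of $(\mu,\sigma)$ and finite for $\beta<1/2$.

### 4.4 A Shared Noise Level

Finally, let $y|x\sim N(f_w(x),\sigma^2)$, where $\theta=(w,\sigma)$ and $\sigma>0$ is unknown. Theorem 1 does not apply, because $\sigma$ is not a network output. We write $a=(\mu_a,\sigma_a)$ for a constant network with its noise level. In this model, robustness determines the shape of the divergence (the proof is in Appendix F):

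**Theorem 5** *The usual $\beta$-divergence is robust for every $0<\beta<1$. Conversely, let $D$ be any robust divergence. Then there are a positive function $\Omega$ and constants $C$ and $0<\beta_1\le\beta_2$ such that*

$$C^{-1}t^{\beta_1}\le\frac{\Omega(\sigma/t)}{\Omega(\sigma)}\le C\,t^{\beta_2}\quad\text{for all }\sigma>0,\ t\ge1, \tag{7}$$

*and for each $\delta>0$ there is $C_\delta$ such that*

$$C_\delta^{-1}\le\frac{D(a\|b)}{\Omega(\min\{\sigma_a,\sigma_b\})}\le C_\delta\quad\text{whenever }d(a,b)>\delta. \tag{8}$$

The $\beta$-divergence has $\Omega(\sigma)=\sigma^{-\beta}$. The theorem excludes every scale-invariant divergence and every bounded one, including maximum mean discrepancies with bounded kernels. It also excludes the continuous ranked probability score, which scales like $\sigma$.

The $\gamma$-loss is excluded as well. It is nonpositive, so $D(b\|a)\le-P_b\ell_b$ stays bounded as $\sigma_a\to0$, contrary to Eqs.(7) and (8). Thus $\beta$-VI remains robust when the noise level is learned, while $\gamma$-VI does not.

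## 5 Conclusions

We characterized the networks for which a change of divergence can make VI robust. The answer depends only on the output layer. A suitable $\beta$-divergence suffices for one-parameter exponential families, power-law scaling is necessary when a shared noise level is learned, and no divergence suffices when the network predicts its variance freely.

Our negative results concern guarantees that hold regardless of the prior. They do not assert that every loss fails under one particular prior, such as the standard Gaussian. That question, and the efficient computation of non-additive alternatives, remain open.

## A Basic lemmas

We repeatedly use $|Ph-Qh|\le(\sup h-\inf h)\,d(P,Q)$.

**Lemma 1** *Let the loss be $(\varepsilon,\delta)$-robust, let $K=1/\varepsilon$, and suppose $d(\theta,\theta')>\delta$.*

*(a) We have $D(\theta'\|\theta)\le K D(\theta\|\theta')$ and*
$$0<D(\theta\|\theta')\le\|\ell_{\theta'}-\ell_\theta\|_\infty\le K^2D(\theta\|\theta').$$

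*(b) If $d(\theta,\theta'')\le\varepsilon^2/4$, then $D(\theta''\|\theta')\ge D(\theta\|\theta')/2$.*

*Proof.* Put $u=\ell_{\theta'}-\ell_\theta$ and $D=P_\theta u$. Integrating Eq.(3) against $P_\theta$ gives $D>0$. Eq.(3) also gives $-u\le KD$, so $D(\theta'\|\theta)=-P_{\theta'}u\le KD$. Exchanging $\theta$ and $\theta'$ in Eq.(3) gives $u\le KD(\theta'\|\theta)\le K^2D$. This proves (a). For (b),

$$D(\theta''\|\theta')=P_{\theta''}u+D(\theta''\|\theta)\ge P_{\theta''}u\ge D-2K^2D\,d(\theta,\theta'')\ge D/2.\qquad\square$$

For each output $a$, fix weights with $f_\theta\equiv a$ and denote them by $a$ as well.

**Lemma 2** *Let the loss be $(\varepsilon,\delta)$-robust and let $\delta'>\delta$. Call two outputs separated if their distance exceeds $\delta'$. If two separated pairs have a common member, then their divergences, taken in either order, differ by at most a factor $C=C(\varepsilon,\delta,\delta')$.*

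*Proof.* Let the pairs be $\{a,c\}$ and $\{b,c\}$. Choose an integer $n\ge8/\varepsilon^2$ with $(1-1/n)\delta'\ge\delta$. Choose $t_j$ with $\Pr(x_1\le t_j)=j/n$ for $1\le j<n$. For $1\le j\le n-2$, let

$$f_j(x)=a+(b-a)\frac{(x_1-t_j)_+-(x_1-t_{j+1})_+}{t_{j+1}-t_j}.$$

Two ReLU units compute the fraction. It is nonnegative, so later hidden layers can pass it on unchanged. Hence $f_j$ belongs to the model.

Consecutive members of the sequence $b,f_1,\dots,f_{n-2},a$ differ on inputs of probability at most $2/n\le\varepsilon^2/4$. Every member has distance greater than $(1-1/n)\delta'\ge\delta$ from $c$. By Lemma 1(b), $D(a\|c)$ and $D(b\|c)$ differ by at most a factor $2^n$. By Lemma 1(a), $C=2^nK^2$ covers both orders. $\square$

**Lemma 3** *Suppose that for every sufficiently small $\delta>0$ there are uniformly bounded functions $s_a$ and $\kappa>0$ with $P_b(s_a-s_b)\ge\kappa$ whenever $d(a,b)>\delta$. Then the layer has finite depth.*

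*Proof.* Rescale so that $0\le s_a\le1$. Put $H(a)=P_as_a$ and $\eta=\kappa/2$. If $a\in A_{j+1}$, with approximating mixture $\sum_iw_iP_{b_i}$, then

$$H(a)\ge\sum_iw_iP_{b_i}s_a-\eta\ge\sum_iw_iH(b_i)+\kappa/2.$$

By induction, $H\ge j\kappa/2$ on $A_j$. Hence $A_j$ is empty for $j>2/\kappa$. Increasing $\delta$ only shrinks the sets $A_j$. $\square$

## B Proof of Theorem 1 and Corollary 1

### B.1 (i) implies (ii)

The claim is trivial if all $P_a$ coincide. Otherwise, fix $a_0,a_1$ with $d(a_0,a_1)>0$ and let $0<\delta<d(a_0,a_1)/2$. The loss is $(\varepsilon,\delta/2)$-robust for some $\varepsilon$. We apply Lemma 2, with "separated" meaning distance greater than $\delta$.

Every output $b$ is separated from some $a_j$, $j\in\{0,1\}$. A separated pair $\{a,b\}$ is therefore linked to $\{a_0,a_1\}$ through $\{b,a_j\}$. Writing $D_0=D(a_0\|a_1)>0$, we obtain

$$C^{-2}D_0\le D(a\|b)\le C^2D_0\quad\text{for all separated }a,b.$$

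Lemma 1(a) and the triangle inequality give $\|\ell_b-\ell_{a_0}\|_\infty\le2K^2C^2D_0$ for every $b$. Thus the functions

$$s_b(y)=\mathbb E_x[\ell_b(x,y)-\ell_{a_0}(x,y)]$$

are uniformly bounded. They satisfy $P_b(s_a-s_b)=D(b\|a)$, so Lemma 3 applies.

### B.2 (ii) implies (iii)

We may replace $\nu$ by an equivalent probability measure. Fix $\delta>0$, and choose $\eta\le1$ and $n$ with $A_n=\emptyset$.

**Separating functions.** Let $a\in A_j\setminus A_{j+1}$. By the Hahn–Banach theorem in $L^1(\nu)$, there is $0\le h_a\le1$ with

$$P_ah_a\ge P_bh_a+\eta\quad\text{for all }b\in A_j\text{ with }d(a,b)>\delta.$$

If there is no such $b$, take $h_a=1$. In both cases $P_ah_a\ge\eta$. Define

$$g_a=(\eta/2)^j(h_a-P_ah_a+\eta).$$

Then $|g_a|\le(\eta/2)^j$ and $P_ag_a=\eta(\eta/2)^j$.

Let $b\in A_i\setminus A_{i+1}$ and $d(a,b)>\delta$. If $i\ge j$, then $P_bg_a\le0$. If $i<j$, then $P_bg_a\le(\eta/2)^{i+1}=P_bg_b/2$. In both cases,

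$$P_bg_b-P_bg_a\ge\kappa:=(\eta/2)^n. \tag{9}$$

**Making the score proper.** Let $\mathcal C$ be the closed convex hull of $\{g_a\}$ in $L^2(\nu)$. Its members satisfy $|g|\le1$, so $g\mapsto P_ag$ is continuous on $\mathcal C$. Put $\Phi(a)=\sup_{g\in\mathcal C}P_ag$.

If $d(a,b)>2\delta$, every output $c$ has distance greater than $\delta$ from $a$ or from $b$. By Eq.(9),

$$\{\Phi(a)-P_ag\}+\{\Phi(b)-P_bg\}\ge\kappa \tag{10}$$

holds for each $g=g_c$, and hence for all $g\in\mathcal C$.

Let $\tau=\kappa/3$, and let $G_a$ be the unique maximizer over $\mathcal C$ of the continuous, strongly concave function $P_ag-\tau\|g\|_2^2$. Strong concavity gives

$$2\tau\|G_a-G_b\|_2^2\le(P_a-P_b)(G_a-G_b)\le4d(a,b).$$

Thus $a\mapsto G_a$ is a Borel map into the separable space $L^2(\nu)$. It has a jointly measurable version with values in $[-1,1]$.

Define $s^\delta_a=\tau\|G_a\|_2^2-G_a\in[-1,2]$. The optimality of $G_a$ gives $P_a(s^\delta_b-s^\delta_a)\ge0$ for all $a,b$. It also gives $P_as^\delta_a\le\tau-\Phi(a)$ and $\Phi(b)-P_bG_b\le\tau$. For $d(a,b)>2\delta$, Eq.(10) with $g=G_b$ now yields

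$$P_a(s^\delta_b-s^\delta_a)\ge\Phi(a)-P_aG_b-\tau\ge\kappa-2\tau=\kappa/3.$$

**Combining all distances.** Let $\kappa_k$ be the value of $\kappa$ for $\delta=1/k$. Then (iii) holds with

$$s=\sum_{k\ge1}2^{-k}\frac{1+s^{1/k}}3,\qquad\varphi(t)=\sum_{k\ge1}2^{-k}\frac{\kappa_k}9\Big(t-\frac2k\Big)_+.$$

### B.3 (iii) implies (i), and Corollary 1

For $\ell_\theta=s(f_\theta(x),y)$, Jensen's inequality gives $D(\theta\|\theta')\ge\varphi(d(\theta,\theta'))$. Since $|\ell_{\theta'}-\ell_\theta|\le1$, Eq.(3) holds with $\varepsilon=\min\{1,\varphi(\delta)\}/2$. This proves (i) for every architecture and input distribution.

For the corollary, let $\Delta_i(\theta)\in[-1,1]$ be the value of $\ell_\theta-\ell_{\theta^*}$ at the $i$th point before corruption. Its mean is $D_\theta=D(\theta^*\|\theta)$. Hoeffding's lemma gives $\mathbb E\exp\{\lambda\sum_i(D_\theta-\Delta_i)\}\le e^{N\lambda^2/2}$. By the Donsker–Varadhan and Jensen inequalities,

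$$\lambda N\,\mathbb E\,\mathbb E_{\hat q}D_\theta\le\mathbb E\Big[\lambda\sum_i\mathbb E_{\hat q}\Delta_i+D_{\rm KL}(\hat q\|p)\Big]+\frac{N\lambda^2}2.$$

Each replacement changes $L(\hat q)-L(q)$ by at most $2\lambda$. The bracket is therefore at most

$$\lambda\sum_i\mathbb E_q\Delta_i+D_{\rm KL}(q\|p)+2\lambda\varepsilon N.$$

Finally,

$$\varphi(d(\theta^*,\theta))\le D_\theta\le(P_{\theta^*}-P_\theta)(\ell_\theta-\ell_{\theta^*})\le2d(\theta^*,\theta).$$

Taking expectations and applying Jensen's inequality to $\varphi$ proves Eq.(5). $\square$

## C Proof of Theorem 2

Suppose that a loss is $(\varepsilon,\delta)$-robust. Call a pair separated if its distance exceeds $\delta'=(1+\delta)/2$.

A concentrating sequence converges weakly to a point mass, so $d(b_n,a)\to1$ for every fixed $a$. Hence any two outputs are both separated from some third output. Two separated pairs $\{a,b\}$ and $\{a',b'\}$ can therefore be linked through $\{b,c\}$ and $\{c,b'\}$.

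By Lemma 2, the divergences of all separated pairs lie between two positive constants. Let $\kappa$ be the lower one. By Lemma 1(a) and the triangle inequality through a third output, the functions $s_a$ of Appendix B.1 are uniformly bounded. In particular, $H(a)=P_as_a$ has a finite infimum.

Fix $a$. Since $P_a$ has a density, $s_a$ has a Lebesgue point $y$ with $s_a(y)\le H(a)$. Take a concentrating sequence $b_n$ at $y$. The bounded functions $v\mapsto s_a(y+\sigma_nv)$ converge to $s_a(y)$ locally in measure. The rescaled laws converge in total variation to a law with a density. Therefore $P_{b_n}s_a\to s_a(y)$.

For large $n$, the pair $\{a,b_n\}$ is separated, so $P_{b_n}s_a\ge H(b_n)+\kappa$. It follows that $H(a)\ge\inf H+\kappa$ for every $a$, which is a contradiction.

For mixtures, only Lemma 2 needs another proof. Use the sequence $(1-j/n)P_a+(j/n)P_b$, $0\le j\le n$, whose steps are at most $1/n$. If $a$ and $b$ are both separated from $c$, the overlap of each member with $P_c$ is at most

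$$\int\min(p_a,p_c)+\int\min(p_b,p_c)<2(1-\delta')=1-\delta.$$

Each member thus has distance greater than $\delta$ from $c$, and Lemma 1 applies as before. $\square$

## D Proof of Theorem 3

### D.1 Sufficiency

We use the equivalence of Carleson and sparse families (Lerner and Nazarov [2019], Hänninen [2018]): if Eq.(6) holds, there are pairwise disjoint measurable sets $E_I\subseteq I$, $I\in\mathcal D$, with $|E_I|\ge|I|/\Lambda$.

Cut each $E_I$ into three consecutive cells of equal measure, and let the rest of $\mathbb R$ be one more cell. Write $F(y)$ for the cell containing $y$. The Brier score

$$s_a(y)=\sum_FP_a(F)^2-2P_a(F(y))$$

is bounded, and its divergence is $\sum_F\{P_a(F)-P_b(F)\}^2$.

Let $d(a,b)>\delta$. After an affine change of the response, $a=(0,1)$. The three cells of its interval then lie in $[-1,1]$, and each has measure at least $1/(6\Lambda)$. Distinct Gaussian densities agree at no more than two points, so $p_a-p_b$ has constant sign on one of these cells. For that cell,

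$$|P_a(F)-P_b(F)|\ge\psi(b):=\inf\Big\{\int_E|p_a-p_b|:E\subseteq[-1,1],\ |E|\ge\tfrac1{6\Lambda}\Big\}.$$

The function $\psi$ is continuous on $\mathbb R\times(0,\infty)$ and positive for $b\ne a$. As $b$ leaves every compact set, $p_b\to0$ in measure on $[-1,1]$, so $\liminf\psi(b)>0$. Hence $\psi$ is bounded below on $\{b:d(a,b)\ge\delta\}$ by a positive constant that depends only on $\delta$ and $\Lambda$. Lemma 3 and Theorem 1 finish the proof.

### D.2 Necessity

Take $s$ from Theorem 1(iii), and put $\kappa=\min\{1,\varphi(1/2)\}$ and $\eta=\kappa/4$. We use the following fact:

$$\sigma_a\ge16\sigma_b\quad\Longrightarrow\quad d(a,b)>1/2. \tag{11}$$

Indeed, the overlap is at most the Hellinger affinity, which is at most $\sqrt{2/16}$.

Fix a dyadic interval and rescale it to $J=[0,1)$. Divide the members of $\mathcal D$ inside $J$ into five classes according to $\log_2|I|$ modulo 5. Let $\mathcal F$ be a finite subset of one class. For each $I\in\mathcal F$, choose an output $a_I=(\mu_I,\sigma_I)$ assigned to it. We call the intervals of one length a *level*. By Eq.(11), outputs on different levels have distance greater than $1/2$.

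Let $B$ be a standard Brownian motion, $Y=B_8$ and $t_I=8-\sigma_I^2\in(4,8)$. Say that $I$ is *visited* if $|B_{t_I}-\mu_I|\le\eta\sigma_I$. At a visit, the conditional law of $Y$ given the past is $N(B_{t_I},\sigma_I^2)$, which is within $\eta$ of $P_{a_I}$. Let $V$ be the number of levels that contain a visited interval.

**Lower bound on $\mathbb EV$.** The density of $B_{t_I}$ is bounded below on $[-1,2]$, so $I$ is visited with probability at least $c_1\eta|I|$. Given a visit, $I$ lies within $2\sigma_I$ of $B_{t_I}$ and has length greater than $\sigma_I/2$. Thus $Y\in I$ with conditional probability at least $c_2$. Here $c_1,c_2>0$ are absolute constants. The events $\{Y\in I\}$ are disjoint within a level, so

$$\mathbb EV\ge c_1c_2\,\eta\sum_{I\in\mathcal F}|I|.$$

**Upper bound on $\mathbb EV$.** Different levels occupy disjoint time ranges. Let $\tau_1<\dots<\tau_V$ be the times of the first visits to the visited levels, and let $b_1,\dots,b_V$ be the corresponding outputs, with ties broken in a fixed order. Setting $\tau_j=\infty$ for $j>V$ makes these stopping times with finitely many values. Telescoping, and conditioning the $j$th term on the path up to $\tau_j$, we get

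$$1\ge\sum_{j\ge2}\mathbb E\big[\mathbf 1\{V\ge j\}\{s_{b_{j-1}}(Y)-s_{b_j}(Y)\}\big]\ge(\kappa-2\eta)\sum_{j\ge2}\Pr(V\ge j).$$

Hence $\mathbb EV\le1+2/\kappa$. The two bounds hold for every $\mathcal F$ and $J$, so $\Lambda\le C/\kappa^2$ for an absolute constant $C$. $\square$

## E Proof of Theorem 4

The $\beta$-divergence is the Bregman divergence generated by $t^{1+\beta}/\beta$. The second derivative of this function is $(1+\beta)t^{\beta-1}$, which is decreasing. For densities $r,r'$ with respect to any measure, Taylor's formula gives

$$D_\beta(r\|r')\ge\frac12\int(r-r')^2\max(r,r')^{\beta-1}.$$

Apply the Cauchy–Schwarz inequality to $d(r,r')=\int_{r>r'}(r-r')$, and then exchange $r$ and $r'$. This yields

$$D_\beta(r\|r')\ge\frac{d(r,r')^2}{2\min\{\int r^{1-\beta},\int r'^{\,1-\beta}\}}. \tag{12}$$

For the normalized densities, $\int r_a^{1-\beta}\bar p\,d\nu\le C_\beta$. Since $r_a\le1$, the loss takes values in $[-(1+\beta)/\beta,1]$, an interval of length at most $3/\beta$. Shifting it and multiplying by $\beta/3$ proves the first claim.

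Now let $p_\xi(y)=\exp\{\xi T(y)-Z(\xi)\}$ be a one-parameter exponential family, and let $\bar p=\sup_\xi p_\xi$. This is a lower semicontinuous function of $T(y)$ and hence measurable.

Fix $\xi$ and $t>1$. For $\xi'>\xi$, the event $\{p_{\xi'}>tp_\xi\}$ is an open upper half-line in $T$. By Markov's inequality, its $P_\xi$-probability is at most $1/t$. Such half-lines are nested, so their union also has probability at most $1/t$. The case $\xi'<\xi$ is symmetric. Therefore $P_\xi(\bar p/p_\xi>t)\le2/t$. In particular, $\bar p$ is finite almost everywhere, and

$$C_\beta\le\int_0^\infty\min\{1,2u^{-1/\beta}\}\,du=\frac{2^\beta}{1-\beta}.\qquad\square$$

## F Proof of Theorem 5

**Robustness of the $\beta$-divergence.** Let $\sigma$ be the smaller of the noise levels of $\theta$ and $\theta'$. Eq.(2) gives $\|\ell_\theta-\ell_{\theta'}\|_\infty\le C\sigma^{-\beta}$. A Gaussian density $r$ of scale $\sigma$ has $\int r^{1-\beta}$ proportional to $\sigma^\beta$. Eq.(12) and Jensen's inequality therefore give $D(\theta\|\theta')\ge c\,\sigma^{-\beta}d(\theta,\theta')^2$. Both constants depend only on $\beta$, so Eq.(3) holds when $\varepsilon$ is a small multiple of $\delta^2$.

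For the converse, define $\Omega(\sigma)=D((0,\sigma)\|(\sigma,\sigma))$. It suffices to consider $\delta\le1/4$. Call a pair separated if its distance exceeds $\delta$; the pair defining $\Omega$ is separated. Choose $\varepsilon$ for which the loss is $(\varepsilon,\delta/2)$-robust. Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\varepsilon$ and $\delta$.

**Step 1: only the scales matter.** The proof of Lemma 2 remains valid when the two exchanged outputs have the same scale. Let $\{a,b\}$ and $\{a',b'\}$ be separated pairs, where $a,a'$ have scale $\sigma$ and $b,b'$ have scale $\sigma'$. Link them through $\{a'',b\}$ and $\{a'',b'\}$, where $a''$ has scale $\sigma$ and a remote mean. With Lemma 1(a), this gives a symmetric function $W$ such that

$$D(a\|b)\asymp D(b\|a)\asymp\|\ell_a-\ell_b\|_\infty\asymp W(\sigma_a,\sigma_b)$$

for all separated pairs. Moreover, $W(\sigma,\sigma)\asymp\Omega(\sigma)$.

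**Step 2: doubling.** For $1\le t\le2$, we can pass from $(\mu,\sigma)$ to $(\mu,t\sigma)$ in a bounded number of steps of size at most $\varepsilon^2/4$. If $\mu$ is remote, all intermediate points are separated from $(0,\sigma')$. Lemma 1(b) gives $W(t\sigma,\sigma')\asymp W(\sigma,\sigma')$. Hence $\Omega(t\sigma)\asymp\Omega(\sigma)$, and iteration proves the upper bound in Eq.(7).

**Step 3: the smaller scale dominates.** Let $a,a'$ be any two outputs of scale $\sigma$. The triangle inequality through a remote output of scale $\sigma'$ gives $\|\ell_a-\ell_{a'}\|_\infty\lesssim W(\sigma,\sigma')$ for every $\sigma'$. In particular,

$$\Omega(\sigma)\lesssim W(\sigma,\sigma')\qquad\text{and}\qquad\|\ell_a-\ell_{a'}\|_\infty\lesssim\Omega(\sigma).$$

Now let $b$ have scale $\sigma'\ge\sigma$ and be separated from $a$. For every $a'$ of scale $\sigma$,

$$P_{a'}(\ell_a-\ell_b)=D(a'\|a)-D(a'\|b)\le D(a'\|a)\lesssim\Omega(\sigma).$$

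Since $P_b$ is an exact mixture of such $P_{a'}$, we get $D(b\|a)\lesssim\Omega(\sigma)$. Thus $W(\sigma,\sigma')\asymp\Omega(\sigma)$ for $\sigma\le\sigma'$, which is Eq.(8).

**Step 4: power growth.** Fix $b=(0,\sigma)$. For $j\ge1$, put $\sigma_j=16^{-j}\sigma$ and

$$V_j=\sup_\mu D((\mu,\sigma_j)\|b).$$

Eqs.(8) and (11) give $V_j\asymp\Omega(\sigma_j)$. Let $a$ have scale $\sigma_j$ and let $a'$ have scale $\sigma_{j+1}$. The same equations give $D(a'\|a)\ge cV_{j+1}$, where $c\in(0,1)$ depends only on $\varepsilon$ and $\delta$. Therefore

$$P_{a'}(\ell_b-\ell_a)=D(a'\|b)-D(a'\|a)\le(1-c)V_{j+1}.$$

Write $P_a$ as a mixture of the $P_{a'}$ and take the supremum over $a$. This gives $V_j\le(1-c)V_{j+1}$. Together with Step 2, we obtain

$$\Omega(16^{-j}\sigma)\gtrsim(1-c)^{-j}\,\Omega(\sigma).$$

Step 2 also covers the intermediate scales. The lower bound in Eq.(7) follows with $\beta_1=-\log_{16}(1-c)>0$. $\square$
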